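# Dimension-free upper tails under a hereditary form of the conditions of Hush and Scovel

Claude

*Autonomous unpublished manuscript*

The inequality of Boucheron, Lugosi, and Massart [3] for self-bounding functions does not involve the number $n$ of variables. Hush and Scovel [12] extended it to functions $R$ whose increments may be as low as $-\alpha$, at the price of a term $n\alpha$ in the variance. The later theory of $(a,b)$-self-bounding functions [16, 4] covers the same functions but keeps this term. Bounds free of $n$ are known when there is more structure, as for norms of centered sums (Hoffmann-Jørgensen [11], Talagrand [19], Bousquet [6]) and submodular functions (Vondrák [20]).

Two facts go unused in [12]. The Rademacher statistic and the error deviance satisfy the hypotheses on every subsample, and the assumption $R\ge0$ plays no part in the proof. We ask whether these two properties suffice to remove $n$, and show that for the upper tail they do. If the hypotheses hold on every subsample and the subsample means are at most $M$, then $\|R\|_p\le 10(p-1)(M+6)$ for all $p\ge2$, whatever $n$ and $\alpha$ are. We also find the worst case. For fixed $0<\alpha<\infty$ and $M\to\infty$, the largest limit law of $R/M$ in the increasing convex order is that of
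$$\sqrt{2\pi e}\,(g^2-1)\,1_{\{g>1\}},$$
where $g$ is standard normal. If the mean on a random fraction $s$ of the sample is at most $Ms^\beta$, with $0\le\beta<1$, the polynomial $g^2-1$ is replaced by the Hermite function of order $2(1-\beta)$. These are bounds on $R$ itself, not on $R-E(R)$.

Here is the result from which we start.

**Theorem 1 (Hush, Scovel)** *Let $R\ge0$ be a function of independent random variables $X_1,\dots,X_n$. Suppose there are functions $R_i$, not depending on $X_i$, with $-\alpha\le R-R_i\le1$ and $\sum_i(R-R_i)\le R$, where $\alpha\ge0$. Put $h(u)=(1+u)\log(1+u)-u$. Then for $\epsilon>0$,*
$$P(R\ge E(R)+\epsilon)\le\exp\Big(-\frac{E(R)+n\alpha}{1+\alpha}\,h\Big(\frac{\epsilon}{E(R)+n\alpha}\Big)\Big).$$

Let $X=(X_1,\dots,X_n)$ have independent coordinates and let $0\le\alpha\le\infty$. A *hereditary family* assigns to each $S\subseteq\{1,\dots,n\}$ a real measurable function $R_S$ of $(X_j)_{j\in S}$ such that, for all $S$ and all $i\in S$,
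$$R_S\ge0,\qquad -\alpha\le R_S-R_{S-i}\le1,\qquad \sum_{i\in S}(R_S-R_{S-i})\le R_S. \tag{1}$$
Its *top* is $R=R_{\{1,\dots,n\}}$. All these functions are bounded by $R_\emptyset+n$. For $|S|=k\ge2$, the last condition in (1) says that $R_S/k$ is at most the average of the $k$ numbers $R_{S-i}/(k-1)$.

Let $U_1,\dots,U_n$ be uniform on $(0,1)$, independent of each other and of $X$. For $0\le s\le1$ put
$$S(s)=\{i:U_i\le s\},\qquad R(s)=R_{S(s)},\qquad m(s)=E[R(s)].$$
If $E(R_S)\le M(|S|/n)^\beta$ for all $S$, with $0\le\beta\le1$, then $m(s)\le Ms^\beta$ by Jensen's inequality.

For fixed $r$, the functions $R_{S\cap S(r)}$ of the variables $(X_i,U_i)$ form a hereditary family with the same $\alpha$. Its top is $R(r)$ and its mean function is $s\mapsto m(rs)$. We shall also use the Margulis–Russo formula: for bounded $G_S$ independent of the $U_i$,
$$s\frac{d}{ds}E[G_{S(s)}]=E\sum_{i\in S(s)}\big(G_{S(s)}-G_{S(s)-i}\big). \tag{2}$$

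The first lemma bounds the entropy $\operatorname{Ent}(Y)=E[Y\log Y]-E[Y]\log E[Y]$ in terms of the change of a moment with the sample size.

**Lemma 1** *Consider a hereditary family. Let $p\ge2$, $c>0$, $F=R(s)+c$ and $\kappa=\frac p{p-1}+\frac1c$. Then*
$$\frac1\kappa\operatorname{Ent}(F^p)+s\frac{\partial}{\partial s}E[F^p]\le p\,E[F^{p-1}R(s)].$$

*Proof.* Put $y_i=(R_{S(s)-i}+c)/F$, so that $y_i=1$ for $i\notin S(s)$. By (1),
$$1/y_i\le1+1/c,\qquad \sum_i(1-y_i)\le R(s)/F.$$
Massart's inequality [15] states that if $Z$ is a bounded function of independent variables, and each $Z_i$ is bounded and does not depend on the $i$-th variable, then
$$\operatorname{Ent}(e^Z)\le\sum_iE\big[e^Z\big(e^{Z_i-Z}-1-(Z_i-Z)\big)\big].$$
Take the variables $(X_i,U_i)$, with $Z=p\log F$ and $Z_i=p\log(y_iF)$. This gives
$$\operatorname{Ent}(F^p)\le E\Big[F^p\sum_i\big(A(y_i)+B(y_i)\big)\Big],$$
where $A(y)=p(y-1-\log y)$ and $B(y)=y^p-1-p(y-1)$.

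We claim that $A(y)\le(\kappa-1)B(y)$ when $y\ge c/(c+1)$. Both functions vanish at $1$, and $A'=p(1-1/y)$ and $B'=p(y^{p-1}-1)$ have the sign of $y-1$. It is therefore enough to bound $A'/B'$.

For $y>1$ we have $y^{p-1}-1\ge(p-1)(1-1/y)$, so $A'/B'\le1/(p-1)$. For $y=1/(1+v)$ with $0<v\le1/c$, the inequality $(1+v)^{p-1}\ge1+(p-1)v$ gives
$$\frac{A'}{B'}=\frac{v}{1-(1+v)^{1-p}}\le\frac1{p-1}+v\le\kappa-1.$$
This proves the claim, and so $\operatorname{Ent}(F^p)\le\kappa E[F^p\sum_iB(y_i)]$. Finally, (2) gives
$$s\frac{\partial}{\partial s}E[F^p]=E\Big[F^p\sum_i\big(p(1-y_i)-B(y_i)\big)\Big]\le pE[F^{p-1}R(s)]-\frac1\kappa\operatorname{Ent}(F^p).\qquad\square$$

We integrate Lemma 1 along a curve, as in Gross's proof of hypercontractivity [10]. Nourdin, Peccati, and Yang [17] used that method for decreasing Poisson functionals. The idea of comparing moments by combining a leave-one-out inequality with a functional inequality goes back to Latała and Oleszkiewicz [13], who treated norms of Rademacher sums.

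**Theorem 2** *For every hereditary family, with $\alpha=\infty$ allowed, and every $p\ge2$,*
$$\|R\|_p\le10(p-1)\Big(6+\max_{0\le s\le1/(p-1)}m(s)\Big).$$
*In particular, if $0\le\beta<1$ and $m(s)\le Ms^\beta$ on $(0,1]$, then for $p\ge2$ and $x\ge2$,*
$$\|R\|_p\le10\,(Mp^{1-\beta}+6p),\qquad P\big(R\ge28(Mx^{1-\beta}+6x)\big)\le e^{-x}.$$

*Proof.* We first show that for $\lambda>0$ and $2\le q\le p$,
$$\|R\|_p\le\frac1r\,\big\|R(r)+\lambda(q-1)\big\|_q,\qquad r=\frac{q-1}{p-1}\Big(\frac{1-1/q}{1-1/p}\Big)^{1/\lambda}. \tag{3}$$
For $q\le t\le p$ let
$$s(t)=\frac{t-1}{p-1}\Big(\frac{1-1/t}{1-1/p}\Big)^{1/\lambda},\qquad c(t)=\lambda(t-1),\qquad F=R(s(t))+c(t),$$
and let $\kappa=\frac t{t-1}+\frac1{c(t)}$. Then $s'/s=\kappa/t$ and $c'\le c\kappa/t$. By Lemma 1,
$$
\begin{aligned}
\frac d{dt}\log\|F\|_t&=\frac1{E[F^t]}\Big(\frac{\operatorname{Ent}(F^t)}{t^2}+\frac{\kappa}{t^2}\,s\frac{\partial}{\partial s}E[F^t]+c'E[F^{t-1}]\Big)\\
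&\le\frac\kappa t\cdot\frac{E[F^{t-1}(R(s)+c)]}{E[F^t]}=\frac{s'}s .
\end{aligned}
$$
Integrating from $q$ to $p$ proves (3).

Next let $s_0$ maximize $E[(R(s)+\lambda)^2]$ over $0\le s\le r$, and put $F=R(s_0)+\lambda$. At $s_0$ the derivative term in Lemma 1 is nonnegative, including when $s_0$ is an endpoint. Hence
$$\operatorname{Ent}(F^2)\le2(2+1/\lambda)E[F^2].$$
Jensen's inequality for the probability measure with density $F^2/E[F^2]$ gives
$$\frac{\operatorname{Ent}(F^2)}{E[F^2]}=-2E\Big[\frac{F^2}{E[F^2]}\log\frac{\|F\|_2}F\Big]\ge2\log\frac{\|F\|_2}{E[F]}.$$
Therefore
$$\|R(r)+\lambda\|_2\le\|F\|_2\le e^{2+1/\lambda}\Big(\lambda+\max_{s\le r}m(s)\Big).$$

Insert this in (3) with $q=2$ and $\lambda=6$. Then $p-1\le1/r\le2^{1/6}(p-1)$ and $e^2(2e)^{1/6}<10$, which proves the moment bounds. The tail bound is Markov's inequality with $p=x$. $\square$

Theorem 2 fails if any of the three requirements in (1) is dropped, or if only $E(R)$ is controlled. In the examples below, $T_S=\sum_{i\in S}\sigma_i$ with independent uniform signs $\sigma_i$, and $n\to\infty$.

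- The family $R_S=T_S$ fails only nonnegativity. It has $m=0$ and $E(R^2)=n$.
- The family $R_S=\frac12(T_S-\theta_n|S|)_+$ is hereditary for $0<\theta_n<1$. Choose $\theta_n$ so that $E(R)=1$. Then $\theta_n\sqrt n\to\infty$, so $E(R^2)\ge1/P(R>0)\to\infty$.
- The family $R_S=\frac12(T_S-\theta_nn)_+$ has the same top, and $m\le1$ by Jensen's inequality. It fails only the last condition in (1).
- Let the $X_i$ be Bernoulli with mean $1/(n\log n)$. Put $R_S=1+\log|S|$ if $X_i=1$ for some $i\in S$, and $R_S=1$ otherwise. Only the upper bound on the increments fails, while $m\le2$ and $E(R^2)\sim\log n$.

We turn to the extremal law. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The Hermite function of order $\nu$ is $H_\nu(x)=e^{x^2/4}D_\nu(x)$, where $D_\nu$ is the parabolic cylinder function [18, Chapter 12]. It is smooth in $(\nu,x)$ and satisfies
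$$H_\nu''-xH_\nu'+\nu H_\nu=0,\qquad H_\nu'=\nu H_{\nu-1},\qquad H_\nu(x)\sim x^\nu\quad(x\to+\infty), \tag{4}$$
the last locally uniformly in $\nu$. Integrating the differential equation gives
$$\varphi(a)H_\nu'(a)=\nu\int_a^\infty H_\nu\varphi . \tag{5}$$

Let $\nu>0$. If $H_\nu$ were everywhere positive, (5) would force $H_\nu\to-\infty$ at $-\infty$. So $H_\nu$ has a largest real zero $z_\nu$. By (5), $H_\nu'>0$ on $[z_\nu,\infty)$. Together with (4), this shows that $z_\nu$ is continuous in $\nu$. Define the nondecreasing function
$$w_\nu(x)=b_\nu H_\nu(x)1_{\{x>z_\nu\}},$$
with $b_\nu$ chosen so that $E[w_\nu(g)]=1$. For example,
$$w_1(x)=\sqrt{2\pi}\,x_+,\qquad w_2(x)=\sqrt{2\pi e}\,(x^2-1)1_{\{x>1\}}.$$

The Gaussian enters through an approximate form of Borell's noise stability theorem [2]. For $0<\rho<1$ and $x,y\in[0,1]$, let
$$J(x,y)=P\big(g_1\le\Phi^{-1}(x),\ g_2\le\Phi^{-1}(y)\big),$$
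where $(g_1,g_2)$ is a standard Gaussian pair with correlation $\rho$. The next lemma applies the argument of De, Mossel, and Neeman [8, Theorem 3.4] to subsampling.

**Lemma 2** *Consider a hereditary family with $\alpha<\infty$. Let $\eta>0$ and let $\chi_1,\chi_2:\mathbb R\to[\eta,1-\eta]$ be $L$-Lipschitz. Put $\xi=\chi_1(R)$ and $\zeta=\chi_2(R(\rho^2))$. Then*
$$E[J(\xi,\zeta)]\le J(E\xi,E\zeta)+C(\rho,\eta)\,L(1+\alpha).$$

*Proof.* Let $d_i$ and $e_i$ be the martingale differences of $\xi$ and $\zeta$ obtained by revealing the pairs $(X_i,U_i)$ in order. Changing the $i$-th pair keeps $R(s)$ in the interval $[R_{S(s)-i}-\alpha,\ R_{S(s)-i}+1]$. Thus $|d_i|$ and $|e_i|$ are at most $L(1+\alpha)$.

Condition on the first $i-1$ pairs. Then $d_i$ is a function of $X_i$. Also $e_i$ equals some $f(X_i)$ if $U_i\le\rho^2$, and is constant otherwise. Hence
$$\operatorname{Var}(E[e_i\mid X_i])=\rho^4\operatorname{Var}f(X_i)\le\rho^2\operatorname{Var}(e_i),$$
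so that, conditionally, $E[d_ie_i]\le\rho\|d_i\|_2\|e_i\|_2$.

Write $a=\Phi^{-1}(x)$ and $b=\Phi^{-1}(y)$, and let $D$ be the density of $(g_1,g_2)$ at $(a,b)$. Differentiating $J_x=\Phi\big((b-\rho a)/\sqrt{1-\rho^2}\big)$ and using symmetry gives
$$J_{xx}=-\frac{\rho D}{\varphi(a)^2},\qquad J_{xy}=\frac D{\varphi(a)\varphi(b)},\qquad J_{yy}=-\frac{\rho D}{\varphi(b)^2}.$$
Expand $J$ over the $i$-th martingale step. The linear term has conditional mean zero. The quadratic term has conditional mean at most
$$-\frac{\rho D}2\Big(\frac{\|d_i\|_2}{\varphi(a)}-\frac{\|e_i\|_2}{\varphi(b)}\Big)^2\le0.$$
The third derivatives of $J$ are bounded on $[\eta,1-\eta]^2$. The remainders therefore total at most a constant times
$$\sum_iE\big[|d_i|^3+|e_i|^3\big]\le L(1+\alpha)(\operatorname{Var}\xi+\operatorname{Var}\zeta)\le L(1+\alpha).\qquad\square$$

An integrable $Z\ge0$ has the law of $Q_Z(g)$ for some nondecreasing function $Q_Z$. Put
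$$u_Z(a)=E\big[Q_Z(g)1_{\{g>a\}}\big].$$
We use three standard properties of this function.

(a) We have $E(Z-t)_+=\sup_a\big(u_Z(a)-t\bar\Phi(a)\big)$. Hence $u_Z\le u_{Z'}$ implies $E\psi(Z)\le E\psi(Z')$ for all nondecreasing convex $\psi$.

(b) By Hölder's inequality, $|u_Z(a)-u_Z(b)|\le\|Z\|_p|\Phi(a)-\Phi(b)|^{1-1/p}$. In particular $u_Z(a)\le\|Z\|_p\bar\Phi(a)^{1-1/p}$.

(c) If $Z_j\to Z$ in law with bounded second moments, then $Q_{Z_j}(g)\to Q_Z(g)$ in $L^1$. Hence $u_{Z_j}\to u_Z$ uniformly.

For Lemma 3 and Theorems 3 and 4, fix $0\le\beta<1$ and put
$$\nu=2(1-\beta),\qquad W=w_\nu(g),\qquad V=u_W.$$
Then $V=1$ on $(-\infty,z_\nu]$. On $(z_\nu,\infty)$, (4) and (5) give
$$V''+aV'+\nu V=0,\qquad V(a)\sim b_\nu a^\nu\bar\Phi(a)\quad(a\to\infty). \tag{6}$$

The next lemma resembles Chiti's comparison for Dirichlet eigenfunctions [7] and its Gaussian version [1], with subsampling in place of the eigenvalue equation.

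**Lemma 3** *Let $R^j$ be the tops of hereditary families with $m_j(s)\le M_js^\beta$ on $(0,1]$ and $(1+\alpha_j)/M_j\to0$. If $R^j/M_j\to Z$ in law, then $u_Z\le V$.*

*Proof.* Let $\mathcal L$ be the set of all limit laws that arise in this way, and put $u=\sup_{Z\in\mathcal L}u_Z$. By Theorem 2, every moment of $R^j/M_j$ is bounded in $j$, and each $Z\in\mathcal L$ has $E(Z)\le1$ and $\|Z\|_2\le10$. By (b), $u$ is continuous and
$$0\le u\le\min\big(1,\,10\,\bar\Phi^{1/2}\big). \tag{7}$$

Fix $0<\rho<1$, and put $r=\rho^2$ and $\tau=\sqrt{1-\rho^2}$. We claim that
$$u(a)\le\rho^{-\nu}E\,u\Big(\frac{a-\tau g}\rho\Big). \tag{8}$$
By (1) and (2), applied conditionally on $X$, the function $s\mapsto E[R(s)\mid X]/s$ is nonincreasing. So every hereditary family satisfies
$$R\le r^{-1}E[R(r)\mid X]. \tag{9}$$

Take $Z\in\mathcal L$ and a sequence converging to it. Along a subsequence,
$$\Big(\frac{R^j}{M_j},\ \frac{R^j(r)}{M_jr^\beta}\Big)\to(Z,Z')$$
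in law. We have $Z'\in\mathcal L$, because $R^j(r)$ is the top of a hereditary family with mean function at most $M_jr^\beta s^\beta$. Since $r^{\beta-1}=\rho^{-\nu}$, passing to the limit in (9) and in Lemma 2 gives
$$E[Z\chi_1(Z)]\le\rho^{-\nu}E[Z'\chi_1(Z)],\qquad EJ\big(\chi_1(Z),\chi_2(Z')\big)\le J\big(E\chi_1(Z),E\chi_2(Z')\big) \tag{10}$$
for Lipschitz $\chi_1,\chi_2$ with values in a compact subset of $(0,1)$. The function $J$ is continuous on $[0,1]^2$. Almost sure approximation therefore extends (10) to all Borel $\chi_1,\chi_2$ with values in $[0,1]$.

Choose $\chi_1(y)=P(g>a\mid Q_Z(g)=y)$, so that $E\chi_1(Z)=\bar\Phi(a)$ and $E[Z\chi_1(Z)]=u_Z(a)$. Choose $\chi_2=1_{(t,\infty)}$. Since $J(x,0)=0$ and $J(x,1)=x$, the second inequality in (10) reads
$$E\big[\chi_1(Z)1_{\{Z'>t\}}\big]\le J\big(\bar\Phi(a),P(Z'>t)\big)=P\big(\rho g'+\tau g>a,\ Q_{Z'}(g')>t\big),$$
where $g'$ is an independent copy of $g$. Integration over $t>0$ gives
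$$E[Z'\chi_1(Z)]\le E\,u_{Z'}\big((a-\tau g)/\rho\big).$$
Together with the first inequality in (10), this proves (8).

Write $\mathcal A\Psi=\Psi''+a\Psi'+\nu\Psi$. Suppose that $\Psi$ is smooth near a point $a$, that $\Psi\ge u$ there, and that $\Psi(a)=u(a)$. Let $\tau\to0$ in (8). The argument of $u$ leaves a fixed neighborhood of $a$ with exponentially small probability, and $u$ is bounded. Taylor's formula then gives $0\le\frac12\tau^2\mathcal A\Psi(a)+o(\tau^2)$. Hence
$$\mathcal A\Psi(a)\ge0. \tag{11}$$

On $[z_\nu,\infty)$ define
$$B=Vk,\qquad k(a)=1+\int_{z_\nu}^a\frac{e^{-t}\varphi(t)}{V(t)^2}\,dt.$$
By (6),
$$\mathcal AB=\frac\varphi V\Big(\frac{V^2k'}\varphi\Big)'=-\frac{e^{-a}\varphi}V<0.$$
As $a\to\infty$, we have $\log V\sim-a^2/2$ and $\log k\sim a^2/2$, so $\log B=o(a^2)$. By (7), $(u-V)/B$ tends to zero at infinity and is nonpositive at $z_\nu$.

If this ratio were positive somewhere, it would attain a positive maximum $\theta$ at some $a>z_\nu$. Then $\Psi=V+\theta B$ would contradict (11). So $u\le V$ on $[z_\nu,\infty)$. Elsewhere $u\le1=V$. $\square$

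Inequality (3) lets us turn this statement about limits into a comparison that holds for every $n$ and throughout the tail.

**Theorem 3** *For every $\epsilon>0$ there is a constant $K=K(\beta,\epsilon)$ with the following property. If a hereditary family has $\alpha<\infty$ and $m(s)\le Ms^\beta$ on $(0,1]$, then*
$$E\psi(R)\le E\psi\Big((1+\epsilon)M\,w_\nu(g)+K(1+\alpha)\,g_+^2\Big)$$
*for every nondecreasing convex $\psi$.*

*Proof.* Given $\delta>0$ and $q\ge2$, there is a constant $K_0=K_0(\beta,\delta,q)$ such that $M\ge K_0(1+\alpha)$ implies
$$u_{R/M}\le V+\delta,\qquad \|R/M\|_q\le(1+\delta)\|W\|_q.$$
Otherwise there would be counterexamples with $(1+\alpha_j)/M_j\to0$. By Theorem 2, a subsequence would converge in law together with all its moments. Its limit would contradict Lemma 3, by (a) and (c).

The hypothesis is preserved when $M$ is increased. So for every $M$, with $M'=M+K_0(1+\alpha)$,
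$$u_R\le M'(V+\delta),\qquad \|R\|_q\le(1+\delta)M'\|W\|_q. \tag{12}$$

Let $p\ge q$, and use (3) with $\lambda=1$, for which $1/r\le pq/(q-1)^2$. Bound $\|R(r)\|_q$ by (12), with $Mr^\beta$ in place of $M$. This gives
$$\|R\|_p\le(1+\delta)M\Big(\frac{pq}{(q-1)^2}\Big)^{\nu/2}\|W\|_q+C(1+\alpha)p,$$
where $C$ depends only on $\beta,\delta,q$. By (4) and Stirling's formula, $\|W\|_q\sim b_\nu(\nu q/e)^{\nu/2}$ as $q\to\infty$. We may therefore fix $q$ and $\delta$, depending only on $\beta$ and $\epsilon$, so that for all $p\ge q$,
$$\|R\|_p\le(1+\epsilon/2)Mb_\nu(\nu p/e)^{\nu/2}+C(1+\alpha)p.$$

For large $a$ take $p=\frac2\nu\log(1/\bar\Phi(a))$. Then $\nu p\sim a^2$, and (b) gives
$$u_R(a)\le\bar\Phi(a)\Big((1+\epsilon/2)Mb_\nu(\nu p)^{\nu/2}+e^{\nu/2}C(1+\alpha)p\Big).$$
Now use (6) and the bound $u_{g_+^2}(a)\ge a^2\bar\Phi(a)$, valid for $a>0$. We obtain $a_0$ and $K$, depending only on $\beta$ and $\epsilon$, such that
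$$u_R(a)\le(1+\epsilon)MV(a)+K(1+\alpha)u_{g_+^2}(a) \tag{13}$$
for all $a\ge a_0$.

For $a\le a_0$, apply the first inequality of (12) afresh with $\delta=\epsilon V(a_0)$. It gives $u_R(a)\le(1+\epsilon)M'V(a)$. Since $V\le1$ and $u_{g_+^2}(a)\ge u_{g_+^2}(a_0)>0$, inequality (13) holds here too after $K$ is enlarged.

Both $w_\nu(x)$ and $x_+^2$ are nondecreasing. The right side of (13) is therefore $u_Z(a)$ for $Z=(1+\epsilon)Mw_\nu(g)+K(1+\alpha)g_+^2$, and (a) completes the proof. $\square$

The constant $K$ comes from compactness and is not explicit. The next theorem shows that the law of $W$ cannot be replaced by any smaller one in the increasing convex order.

**Theorem 4** *For every $0<\alpha<\infty$ there are hereditary families with this $\alpha$, and numbers $M_j\to\infty$, such that $m_j(s)\le M_js^\beta$ on $(0,1]$ and $R^j/M_j\to W$ in law.*

*Proof.* Fix $0<\mu<\nu$ and $\gamma$ with $\beta<\gamma<1-\mu/2$. For small $\eta>0$, the function $v=H_\mu+\eta$ has a zero $z$ with $v>0$ on $(z,\infty)$ and $v<0$ on some interval $[z-\delta,z)$. Moreover $z\to z_\mu$ as $\eta\to0$. Put $f=v1_{(z,\infty)}$. On $[z-\delta,\infty)$ we have $f\ge v$, and (4) gives
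$$|v^{(l)}(x)|\le C(1+|x|)^{\mu-l},\qquad l=0,1,2,3. \tag{14}$$
Constants in this proof may depend on $\mu,\gamma,\eta$, but not on $n$.

Let $T_S$ be the sum of signs used above. For $|S|=k\ge1$ put
$$x=T_S/\sqrt k,\qquad R_S=k^\gamma f(x).$$
We check the last condition in (1) for large $k$. It is trivial if $x\le z$, so let $x>z$. Let $I$ be uniform on $S$, let $E_I$ denote the average over $I$, and put $\Delta=T_{S-I}/\sqrt{k-1}-x$. The condition reads
$$E_If(x+\Delta)\ge(1-1/k)^{1-\gamma}f(x).$$
Since $|x|\le\sqrt k$ and $E_I\sigma_I=x/\sqrt k$,
$$|\Delta|\le\frac C{\sqrt k},\qquad E_I\Delta=-\frac x{2k}+O\Big(\frac{|x|}{k^2}\Big),\qquad E_I\Delta^2=\frac1k+O\Big(\frac{1+x^2}{k^2}\Big).$$
Also $(1-1/k)^{1-\gamma}\le1-(1-\gamma)/k$ and $v''-xv'=-\mu v+\mu\eta$. For large $k$, Taylor's formula and (14) give
$$E_If(x+\Delta)-(1-1/k)^{1-\gamma}f(x)\ge\frac1k\Big[\Big(1-\gamma-\frac\mu2\Big)v(x)+\frac{\mu\eta}2\Big]-\frac{C(1+|x|)^\mu}{k^{3/2}}.$$
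On $(z,\infty)$ the bracket is at least a positive constant times $(1+|x|)^\mu$. So the condition holds for all $k>k_0$, for some $k_0$.

For $0\le k\le k_0$ redefine $R_S=C_0k$, with $C_0>0$ so large that no value at level $k_0$ is lowered. The last condition in (1) now holds for every $S$.

For $k\ge k_0+2$, (14) and $|x|\le\sqrt k$ give
$$|R_S-R_{S-i}|\le Ck^\gamma\big(k^{\mu/2-1}+k^{-1/2}\big).$$
Since $\mu<2$ and $\gamma>0$, the largest absolute increment $L_n$ over subsets of $\{1,\dots,n\}$ is $o(n^\gamma)$.

By the central limit theorem and uniform integrability, $E(R_S)\sim k^\gamma Ef(g)$ as $k\to\infty$. Hence for each $\epsilon>0$ and all $k\ge0$,
$$E(R_S)\le(1+\epsilon)k^\gamma Ef(g)+C_\epsilon\min(k,1).$$
Apply Jensen's inequality, and use $s^\gamma\le s^\beta$ and $\min(ns,1)\le(ns)^\beta$. This gives
$$m(s)\le s^\beta\big((1+\epsilon)n^\gamma Ef(g)+C_\epsilon n^\beta\big).$$
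Together with the value at $s=1$, this shows that $N_n=\sup_{0<s\le1}m(s)/s^\beta$ satisfies $N_n\sim n^\gamma Ef(g)$.

Multiply the family by $\min(1,\alpha)/L_n$. It becomes hereditary with the prescribed $\alpha$, and it satisfies $m(s)\le Ms^\beta$ with $M=\min(1,\alpha)N_n/L_n\to\infty$. As $n\to\infty$, $R/M$ converges in law to $f(g)/Ef(g)$.

Finally let $\eta\to0$ and then $\mu\to\nu$. By (4) and dominated convergence, $f(g)/Ef(g)\to W$. A diagonal sequence has the required properties. $\square$

It follows that the order $p^{1-\beta}$ in Theorem 2 is optimal. Theorems 3 and 4 also give the sharp constants for large $M$. For example, fix $0<\alpha<\infty$. As $M\to\infty$, the supremum of $E(R^2)/M^2$ has upper limit $\pi$ when $\beta=1/2$, and
$$4\pi e\big(\varphi(1)+\bar\Phi(1)\big)\approx13.7$$
when $\beta=0$.

For the tail when $\beta=0$, let $x\ge2$ and define $a$ by $\bar\Phi(a)=e^{-x}$. Then $a>1$, and $\bar\Phi(a)\le\varphi(a)$ gives $1+a^2\le2x$. We have
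$$V(a)=\sqrt{2\pi e}\,a\varphi(a),\qquad u_{g_+^2}(a)=a\varphi(a)+\bar\Phi(a),\qquad a\varphi(a)\le(1+a^2)\bar\Phi(a).$$
Since $Q_R(a)\le u_R(a)/\bar\Phi(a)$, inequality (13) yields
$$P\Big(R>x\big[\,2\sqrt{2\pi e}\,(1+\epsilon)M+3K(1+\alpha)\big]\Big)\le e^{-x},\qquad x\ge2. \tag{15}$$
By Theorem 4 with $x$ large, the constant $2\sqrt{2\pi e}\approx8.27$ cannot be lowered for any $\alpha>0$.

## Applications

In this section the $X_i$ are identically distributed, classes of functions are countable, and $0\le\beta<1$.

Let $\mathcal G$ be a class of functions with values in $[-\alpha,1]$ that contains $0$, and put
$$R_S=\sup_{f\in\mathcal G}\sum_{i\in S}f(X_i).$$
The argument of [12] shows that this family is hereditary: adding the sums over the sets $S-i$ gives $|S|-1$ times the sum over $S$. This covers the Rademacher statistic, the error deviance, and the positive part of the signed deviance. In those cases the summands are centered and bounded, and the inequalities of Talagrand and Bousquet [19, 6] are more precise than ours.

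Our theorems need no centering. Let $\mathcal F$ be a class of losses with values in $[0,1]$, and suppose that $f^*\in\mathcal F$ attains the approximation error $e^*$ of [12]. The unnormalized empirical excess risk is
$$\mathcal E_k=\sum_{i\le k}f^*(X_i)-\inf_{f\in\mathcal F}\sum_{i\le k}f(X_i).$$
It has the form above with $\mathcal G=\{f^*-f:f\in\mathcal F\}$ and $\alpha=1$. With $M=\max_{k\le n}E(\mathcal E_k)$, Theorem 2 gives
$$P\big(\mathcal E_n\ge28x(M+6)\big)\le e^{-x},\qquad x\ge2,$$
and (15) applies as well. Boucheron and Massart [5] prove concentration of $\mathcal E_n$ about its mean under margin and complexity conditions. The bound here is only at the scale of $M$, but it requires neither condition. We do not know whether the constant in (15) is optimal for this subclass.

Next let $\Theta$ be a convex functional on probability measures with values in $[0,1]$. Let $P_S$ be the empirical measure of $(X_i)_{i\in S}$, and assume that $\Theta(P_S)$ is measurable. Put $R_S=|S|\Theta(P_S)$ and $R_\emptyset=0$. Convexity gives
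$$R_S-R_{S-i}\le\Theta(\delta_{X_i})\le1.$$
It also gives the last condition in (1), which is the reverse submartingale property used by Manole and Ramdas [14]. Since Theorem 2 allows $\alpha=\infty$, no Lipschitz condition on $\Theta$ is needed. Write $P_k$ for the empirical measure of the first $k$ points. If $E\Theta(P_k)\le Ak^{\beta-1}$ for $1\le k\le n$, then
$$\|\Theta(P_n)\|_p\le10A\Big(\frac pn\Big)^{1-\beta}+\frac{60p}n,\qquad p\ge2.$$

Finally let $\mathcal H$ be a class of symmetric kernels of order $d\le n$ with values in $[-1,1]$. For $|S|=k\ge d$ put
$$G_S=\sup_{h\in\mathcal H}\Big|\binom kd^{-1}\sum_{I\subseteq S,\ |I|=d}h(X_I)\Big|,$$
and put $G_S=1$ for $k<d$. Let $R_S=kG_S/d$.

For $k>d$, a U-statistic is the average of its leave-one-out versions, so $G_S\le\frac1k\sum_iG_{S-i}$. A fraction $d/k$ of its terms involve $X_i$, so $kG_S\le(k-d)G_{S-i}+d$. For $k\le d$, the corresponding conditions in (1) follow from $G_S\le1$. Thus the family is hereditary.

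Suppose that $E(G_S)\le Ak^{\beta-1}$ for $d\le k\le n$. Then $m(s)\le1+A(ns)^\beta/d$, and Theorem 2 gives
$$\|G_{\{1,\dots,n\}}\|_p\le10A\Big(\frac pn\Big)^{1-\beta}+\frac{70\,dp}n,\qquad p\ge2.$$
The Hoffmann-Jørgensen type inequalities for U-statistics in [9] allow unbounded kernels, but their constants depend on the order. Here the order enters only through the last term, and no degeneracy is assumed.
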